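# Real Matrix Powers and the Logarithm at Newton–Schulz Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimizers raise the singular values or eigenvalues of a matrix to a power, preferably using only matrix products. Newton-type iterations reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ products, but they need a fixed rational exponent. It has been unresolved whether irrational powers or the logarithm admit the same rate. We prove that they do. For positive-definite $A$ with condition number at most $\kappa$, every power $A^\alpha$ with $|\alpha|\le1$, and also $\ln A$, can be computed with $(\frac12+o(1))\log_2\kappa+O(\log\log(1/\varepsilon))$ products. The constants do not depend on $\alpha$. For noninteger powers and the logarithm, a degree bound shows that the order is optimal in both parameters and that the coefficient $\frac12$ is sharp. The algorithm evaluates a theta series by a quadratic recurrence with precomputed coefficients and obtains the power as a ratio of two evaluations. As consequences, we determine the order of the product complexity of Schatten-$q$ steepest descent for every real $q>2$, and of the size of rational neural networks approximating $x^\alpha$ on $[0,1]$.

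## 1 Introduction

Does the cost of a spectral update depend on the arithmetic nature of its exponent? Muon replaces a momentum matrix $U\Sigma V^\top$ by an approximation of $UV^\top$, the steepest-descent direction for the spectral norm [3, 14]. The corresponding direction for the Schatten-$q$ norm is proportional to $U\Sigma^{1/(q-1)}V^\top$. Shampoo applies inverse roots of covariance matrices [11], and its implementations allow the exponent to be tuned [23]. Matrix products are the favored primitive for these computations on accelerators. For the polar factor, a constant number of additional products doubles the number of correct digits. We ask whether this doubly exponential convergence extends to every real exponent, and to the logarithm, which is the limit of $(A^\alpha-I)/\alpha$ as $\alpha\to0$.

Existing methods attain this rate for algebraic targets. Polar Express optimizes compositions of Newton–Schulz polynomials [1], and recent work develops richer schemes for the polar factor and the sign function [8, 22]. The exact error of the sign function under a product budget is Problem 6.3 in [2]. Coupled Newton iteration computes $A^{-1/p}$, but each step forms a $p$-th power and costs order $\log p$ products [10]. Rational approximation of a typical real exponent therefore costs order $\log(1/\varepsilon)$ products per step. Polynomial expansion [19], quadrature [12], and inverse scaling and squaring [13, 15] handle transcendental targets at a cost polynomial in $\log(1/\varepsilon)$. The best count we know comes from the arithmetic–geometric mean (AGM) [6, 7]. It gives the logarithm in $O((\log\log(1/\varepsilon))^2)$ products at fixed $\kappa$, and real powers then need an additional exponential. Even for scalars, and with division allowed, the gap between algebraic and elementary transcendental functions is left open in the survey of Borwein and Borwein [4]. Table 1 in Appendix A compares these counts.

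We close the gap for the logarithm and for real powers. The AGM method places the input in the *modulus* of a theta function, so every doubling step takes a full-accuracy square root of a quantity that depends on the input. We place the input in the *argument* and fix the modulus in advance. All square roots then become precomputed scalars, and a doubling step costs two products. The resulting recurrence starts from $x+x^{-1}$ and ends near $\exp(c\ln^2x)$, and the ratio of its values at $\rho x$ and $x$ is a constant times a power of $x$. A coarse normalization, which cancels from this ratio, makes the division cheap.

**Theorem (informal).** *Let $f(x)=\ln x$, or let $f(x)=x^\alpha$ with $0<|\alpha|<1$. For sufficiently small $\varepsilon$, the least number of matrix products that computes $f(A)$ to accuracy $\varepsilon$ for all symmetric $A$ with spectrum in $[1/\kappa,1]$ is*
$$\Theta\bigl(\log\kappa+\log\log(1/\varepsilon)\bigr).$$
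*The upper bound is uniform in $\alpha$. Theorem 3.1 gives the precise statement.*

For inverse $p$-th roots, the theorem removes all dependence on $p$. For scalars in a fixed positive interval, it gives $n$ digits of the logarithm in $O(\log n)$ additions and multiplications with precomputed constants. These are asymptotic operation counts. We claim no improvement in bit complexity and no speedup at the low precision used in training.

## 2 Problem Setup and the Theta Iteration

We write $\lg=\log_2$ and use $\|\cdot\|$ for the spectral norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Product Programs and Accuracy

A *product program* is a fixed sequence of instructions that starts from $I$ and an input $A$ of any dimension. Each instruction forms a real linear combination of earlier matrices or multiplies two of them. As in [2, 19], only products are counted. Coefficients may depend on $\alpha,\kappa,\varepsilon$, but not on $A$. For rectangular inputs, transposition is also free.

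A program with $m$ products outputs $p(A)$ for a polynomial $p$ of degree at most $2^m$. For symmetric $A$, it therefore suffices to analyze one eigenvalue at a time. Let $m_\alpha(\kappa,\varepsilon)$ and $m_{\ln}(\kappa,\varepsilon)$ be the least numbers of products that achieve, respectively,
$$|p(x)-x^\alpha|\le\varepsilon x^\alpha,\qquad |p(x)-\ln x|\le\varepsilon,\qquad\text{for all }x\in[1/\kappa,1].\tag{1}$$

### 2.2 Theta Series and the Doubling Map

For $\tau,x>0$, define the even and odd theta series
$$E_\tau(x)=\sum_{j\in2\mathbb Z}e^{-\tau j^2}x^j,\qquad O_\tau(x)=\sum_{j\in2\mathbb Z+1}e^{-\tau j^2}x^j.$$
Fix an accuracy parameter $N=2^\nu$. For $0\le k\le2\nu$, put
$$\tau_k=N2^{-k},\qquad w_k=\frac{O_{\tau_k}(1)^2}{E_{\tau_k}(1)^2+O_{\tau_k}(1)^2}\in(0,1),\tag{2}$$
and define
$$\Psi_k(a,b)=\bigl((1-w_k)a^2+w_kb^2,\;ab\bigr).\tag{3}$$
On commuting matrices, $\Psi_k$ costs two products: both entries are linear combinations of $ab$ and $(\sqrt{1-w_k}\,a+\sqrt{w_k}\,b)^2$.

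The analysis follows the positive functions
$$a_0(x)=1,\qquad b_0(x)=\tfrac12(x+x^{-1}),\qquad(a_{k+1},b_{k+1})=\Psi_k(a_k,b_k).\tag{4}$$

### 2.3 The Normalized Iteration

Algorithm 1 runs (4) at the two arguments $x$ and $\rho x$. Since $\Psi_k$ is homogeneous, all four entries may be multiplied by a common factor without changing their ratios. The initial factor $x$ removes the term $x^{-1}$.

> **Algorithm 1. Theta iteration**
>
> **Input:** symmetric $X$ with spectrum in $[3/4,1]$, exponent $\alpha\in[-1,1]$, and $N=2^\nu\ge16$. Set $\rho=e^{2\alpha/N}$.
>
> 1. $(P,Q,R,S)\gets\bigl(X,\ \frac12(I+X^2),\ X,\ \frac12(\rho^{-1}I+\rho X^2)\bigr)$.
> 2. For $k=0,\dots,2\nu-1$:
>    - (a) $(P,Q)\gets\Psi_k(P,Q)$ and $(R,S)\gets\Psi_k(R,S)$.
>    - (b) $Y\gets2I-P$ and $(P,Q,R,S)\gets(PY,QY,RY,SY)$.
> 3. Repeat $\nu$ times: $Y\gets2I-P$ and $(P,R)\gets(PY,RY)$.
> 4. Return $e^{-\alpha^2/N}R$.

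The algorithm uses $1+8\cdot2\nu+2\nu=18\nu+1$ products.

## 3 Product-Count Guarantee

**Theorem 3.1 (Real powers and the logarithm).** *There is an absolute constant $C$ such that the following statements hold for all $\kappa\ge16$ and $0<\varepsilon\le1/16$.*

*(i) For every $\alpha\in[-1,1]$, both $m_\alpha(\kappa,\varepsilon)$ and $m_{\ln}(\kappa,\varepsilon)$ are at most*
$$\tfrac12\lg\kappa+36\lg\ln(1/\varepsilon)+C(\lg\lg\kappa)^2.\tag{5}$$

*(ii) Let the target be $\ln x$, or $x^\alpha$ with $0<|\alpha|<1$. There is $\varepsilon_0>0$, depending only on the target, such that for $\varepsilon\le\varepsilon_0$ the required number of products is at least*
$$\tfrac12\lg\kappa+\lg\ln(1/\varepsilon)-C.\tag{6}$$

Taking $\beta=1/(q-1)$ in the next statement gives the Schatten-$q$ steepest-descent direction, up to scale.

**Corollary 3.2 (Spectral updates).** *Let $0\le\beta<1$, with $\kappa,\varepsilon$ as above. There is a program with*
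$$\lg\kappa+36\lg\ln(1/\varepsilon)+O((\lg\lg\kappa)^2)$$
*products that maps every $B$ with compact SVD $U\Sigma V^\top$ and $\sigma_i\in[1/\kappa,1]$ to $U\widetilde\Sigma V^\top$, where $|\widetilde\sigma_i-\sigma_i^\beta|\le\varepsilon\sigma_i^\beta$. For $\varepsilon\le\varepsilon_0(\beta)$, every such program uses at least $\lg\kappa+\lg\ln(1/\varepsilon)-O(1)$ products.*

In a *rational network*, each unit applies a rational function of degree at most a fixed $d\ge2$ to an affine combination of the input and earlier units. The output is another such affine combination.

**Corollary 3.3 (Linear solves and rational networks).**

*(i) If one linear solve is allowed, then $8\lg\ln(\kappa/\varepsilon)+O(1)$ products suffice for $A^\alpha$, for every $|\alpha|\le1$.*

*(ii) For every fixed real $\alpha\in(0,1)$, the smallest rational network that approximates $x^\alpha$ within $\varepsilon$ on $[0,1]$ has $\Theta(\log\log(1/\varepsilon))$ units as $\varepsilon\to0$.*

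The rate in (ii) was known for ReLU [5] and for the roots $x^{1/p}$ [9]. Section 4 proves all three statements.

**Scope: what is new.** The doubling and transformation formulas for theta series are classical. They underlie the AGM method [6], the composition of Zolotarev functions [17], and fast evaluation of theta functions [16]. By Jacobi's triple product, our theta quotient has geometrically spaced zeros and poles, as does Oustaloup's approximation of a fractional power [18]. Our contribution is to turn these identities into a division-free program of optimal order for transcendental targets. We make no priority claim for the polar case $\beta=0$.

**Why $\log\log(1/\varepsilon)$.** At $\tau=N$, each theta series agrees with its leading terms up to relative error $e^{-\Omega(N)}$. At $\tau=1/N$, it agrees with a multiple of $\exp(N\ln^2x/4)$ to the same accuracy. Only $2\lg N$ halvings separate these regimes, and $N$ of order $\ln(1/\varepsilon)$ suffices.

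### 3.1 From Doubling to Real Powers

**Lemma 3.4 (Theta quotient).** *Let $N=2^\nu\ge16$, $|\alpha|\le1$, and $\rho=e^{2\alpha/N}$. If $|\ln x|\le N-1$, then*
$$\left|\ln\!\left(e^{-\alpha^2/N}\,\frac{a_{2\nu}(\rho x)}{a_{2\nu}(x)}\right)-\alpha\ln x\right|\le\tfrac12e^{-N}.\tag{7}$$

The proof is in Appendix B.1. The denominator in (7) varies by a factor $e^{\Omega(N)}$ even on $[3/4,1]$, so a Newton–Schulz inversion started from a multiple of the identity would take order $N$ steps. Step 2(b) prevents this growth by keeping the spectrum of $P$ in a fixed interval. The normalizer need not be accurate, because it cancels. Invariant intervals are used in a similar way in [21] to bound Muon's tuned polynomial. Step 3 is Goldschmidt's division.

**Lemma 3.5 (Accuracy of Algorithm 1).** *The polynomial $p$ computed by Algorithm 1 is positive on $[3/4,1]$ and satisfies $|\ln p(x)-\alpha\ln x|\le e^{-N}$ there.*

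The proof is in Appendix B.2.

### 3.2 Dependence on the Condition Number

An ill-conditioned input can be factored exactly in terms of two well-conditioned matrices. The construction combines the invariant of coupled Newton iteration [10] with a Chebyshev low-pass filter.

**Lemma 3.6 (Well-conditioned factorization).** *Let $\kappa\ge16$, and let $J$ be the least power of two with $J\ge(\ln\kappa+12)^2$. There are a scalar $c>0$ and a program with $\frac12\lg\kappa+O((\lg\lg\kappa)^2)$ products that, given symmetric $A$ with spectrum in $[1/\kappa,1]$, produces polynomials $M$ and $X$ in $A$ with spectra in $[3/4,1]$ and*
$$A=c\,MX^{-J}.\tag{8}$$

The lower bound is a degree estimate of the classical Bernstein type. We include a proof because we need it uniformly in $\kappa$ and for relative error.

**Lemma 3.7 (Degree bound).** *There is an absolute $c_0>0$ with the following property. For each target in Theorem 3.1(ii), there is $\varepsilon_0>0$ such that every polynomial satisfying (1) with $\kappa\ge16$ and $\varepsilon\le\varepsilon_0$ has degree at least $c_0\sqrt\kappa\ln(1/\varepsilon)$.*

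These lemmas are proved in Appendices B.3 and B.4.

## 4 Proof of the Product-Count Guarantee

We factor the input once and apply Algorithm 1 to each factor. Since (8) is exact, the costs of conditioning and accuracy add.

*Proof of Theorem 3.1.*

**Powers.** Compute $M$ and $X$ by Lemma 3.6. They commute, so
$$A^\alpha=c^\alpha M^\alpha(X^{-\alpha})^J.$$
Let $N=2^\nu$ be the least power of two with $N\ge\max\{16,\ln(2(J+1)/\varepsilon)\}$. Apply Algorithm 1 to $M$ with exponent $\alpha$, and to $X$ with exponent $-\alpha$. Square the second output $\lg J$ times, multiply by the first output, and scale by $c^\alpha$. By Lemma 3.5, the resulting polynomial satisfies
$$|\ln p(x)-\alpha\ln x|\le(J+1)e^{-N}\le\varepsilon/2,\qquad x\in[1/\kappa,1].$$
Its relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$.

After the factorization, this takes $36\nu+\lg J+3$ products. We have $\lg J=O(\lg\lg\kappa)$ and $\nu\le\lg\ln(1/\varepsilon)+O(\lg\lg\kappa)$. This proves (5) for powers, with no dependence on $\alpha$.

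**Logarithm.** Set $\alpha=\varepsilon/\ln^2\kappa$ and $\varepsilon'=\alpha\varepsilon/2$. Let $p$ approximate $x^\alpha$ to relative accuracy $\varepsilon'$. Since $|e^v-1-v|\le v^2/2$ for $v\le0$,
$$\left|\frac{p(x)-1}{\alpha}-\ln x\right|\le\frac{\varepsilon'}{\alpha}+\frac{\alpha\ln^2\kappa}{2}=\varepsilon,\qquad x\in[1/\kappa,1].$$
Moreover, $\lg\ln(1/\varepsilon')\le\lg\ln(1/\varepsilon)+O(\lg\lg\kappa)$. The bound for powers is uniform in $\alpha$, so (5) follows.

**Lower bound.** A program with $m$ products has degree at most $2^m$. Lemma 3.7 gives $2^m\ge c_0\sqrt\kappa\ln(1/\varepsilon)$, which is (6). ∎

*Proof of Corollary 3.2.* Let $p$ approximate $\lambda^{(\beta-1)/2}$ on $[\kappa^{-2},1]$, and output $B\,p(B^\top B)$. This costs two additional products and gives $\widetilde\sigma_i=\sigma_ip(\sigma_i^2)$. The upper bound follows from (5).

Conversely, on a $1\times1$ input, a program with $m$ products computes a polynomial of degree at most $2^m$. That polynomial approximates $\operatorname{sign}(x)|x|^\beta$ to relative accuracy $\varepsilon$ for $1/\kappa\le|x|\le1$. Its odd part $x\,r(x^2)$ has the same accuracy. Hence $r$ approximates $\lambda^{(\beta-1)/2}$ on $[\kappa^{-2},1]$, and Lemma 3.7 applies. ∎

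*Proof of Corollary 3.3.* For (i), let $N=2^\nu$ be the least power of two with $N\ge\max\{16,\ln(\kappa/\varepsilon)\}$. Run Steps 1 and 2 of Algorithm 1 on $A$, omitting 2(b), and return $e^{-\alpha^2/N}P^{-1}R$. This takes $8\nu+1$ products and one solve. By homogeneity, the output is the quotient in (7). Since $\ln\kappa\le N-1$ and $e^{-N}\le\varepsilon$, Lemma 3.4 gives relative accuracy $\varepsilon$.

For (ii), let $\delta=(\varepsilon/2)^{1/\alpha}$ and $y=\delta+(1-\delta)x\in[\delta,1]$. Subadditivity of $t^\alpha$ gives $|y^\alpha-x^\alpha|\le\delta^\alpha=\varepsilon/2$. Apply (i) to $y$ with accuracy $\varepsilon/2$. Each product is a linear combination of two squares, and the solve is a reciprocal followed by a product. This gives $O(\log\log(1/\varepsilon))$ units.

For the lower bound, write the input and all existing units over a common denominator. Adding a unit multiplies the largest degree of the numerators and denominator by at most $d+1$. A network with $m$ units therefore has degree at most $(d+1)^m$. Stahl's theorem [24] states that the best uniform error for $x^\alpha$ on $[0,1]$, among rational functions of degree at most $D$, is asymptotic to $4^{1+\alpha}|\sin\pi\alpha|\,e^{-2\pi\sqrt{\alpha D}}$. Thus $(d+1)^m=\Omega_\alpha(\ln^2(1/\varepsilon))$. ∎

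## 5 Numerical Illustration of the Theory

The following hand calculation uses $N=4$, below the threshold of Lemma 3.4. Take $x=1/2$ and $\alpha=-2\ln(3/2)\approx-0.81093$, so that $\rho x=1/3$.

| $k$ | $w_k$ | $a_k(1/2)$ | $b_k(1/2)$ | $a_k(1/3)$ | $b_k(1/3)$ |
|---|---|---|---|---|---|
| 0 | 0.001340 | 1 | 1.25000 | 1 | 1.66667 |
| 1 | 0.068176 | 1.00075 | 1.25000 | 1.00238 | 1.66667 |
| 2 | 0.335149 | 1.03975 | 1.25094 | 1.12565 | 1.67064 |
| 3 | 0.485619 | 1.24322 | 1.30067 | 1.77783 | 1.88055 |
| 4 | | 1.61658 | | 3.34317 | |

The last row is close to $\exp(\ln^22)\approx1.61681$ and $\exp(\ln^23)\approx3.34327$. The quotient in (7) is $1.75454$, against $x^\alpha\approx1.75434$. We report no matrix or training experiments.

## 6 Conclusion

Noninteger powers and the logarithm have product complexity $\Theta(\log\kappa+\log\log(1/\varepsilon))$, the same order as the polar factor. Doubly exponential convergence thus does not require the target to satisfy an algebraic equation, and one bound on the cost covers the whole family of Schatten-$q$ updates with $q>2$.

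**Future work.** Three questions remain: (i) the optimal coefficient of $\lg\ln(1/\varepsilon)$, which our bounds place between $1$ and $36$; (ii) whether the matrix exponential has the same order of complexity; and (iii) a rounding analysis of the factorization in Lemma 3.6, to complement that of Algorithm 1 in Appendix C.

## Reproducibility Statement

Equations (2)–(3), Algorithm 1, and Appendix B.3 specify every coefficient of the construction. Besides standard analysis, the proofs use Markov's polynomial inequality, the two-constants theorem, and Stahl's theorem. Each is stated where it is used. No proof relies on Section 5.

## References

1. N. Amsel, D. Persson, C. Musco, R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932.
2. N. Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394.
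3. J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325.
4. J. M. Borwein, P. B. Borwein. On the complexity of familiar functions and numbers. *SIAM Review*, 1988.
5. N. Boullé, Y. Nakatsukasa, A. Townsend. Rational neural networks. *NeurIPS*, 2020.
6. R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 1976.
7. J. R. Cardoso, R. Ralha. Matrix arithmetic-geometric mean and the computation of the logarithm. *SIAM J. Matrix Anal. Appl.*, 2016.
8. Z. Du, W. Su. Polar Switch: Fast Muon orthogonalization with polynomial circuits. arXiv:2610.26742.
9. E. S. Gawlik, Y. Nakatsukasa. Approximating the $p$th root by composite rational functions. *J. Approx. Theory*, 2021.
10. C.-H. Guo, N. J. Higham. A Schur–Newton method for the matrix $p$th root and its inverse. *SIAM J. Matrix Anal. Appl.*, 2006.
11. V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.
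12. N. Hale, N. J. Higham, L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.*, 2008.
13. N. J. Higham, L. Lin. A Schur–Padé algorithm for fractional powers of a matrix. *SIAM J. Matrix Anal. Appl.*, 2011.
14. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
15. C. Kenney, A. J. Laub. Condition estimates for matrix functions. *SIAM J. Matrix Anal. Appl.*, 1989.
16. H. Labrande. Computing Jacobi's theta in quasi-linear time. *Math. Comp.*, 2018.
17. Y. Nakatsukasa, R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Review*, 2016.
18. A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.
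19. M. S. Paterson, L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.
20. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
21. A. Roy, S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.
22. E. H. Rubensson, E. Jarlebring, G. Lorentzon. Recursive expansion of the matrix step function using polynomials of degree eight. arXiv:2606.24701.
23. H.-J. M. Shi et al. A distributed data-parallel PyTorch implementation of the Distributed Shampoo optimizer for training neural networks at-scale. arXiv:2309.06497.
24. H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 2003.

## Appendix A. Comparison with Prior Guarantees

**Table 1.** Costs at fixed $\kappa$, with $n=\ln(1/\varepsilon)$. For methods stated with square roots or inverses, the conversion to products is ours and charges $O(\log n)$ for each. For inverse scaling and squaring, we balance $s$ square roots against Paterson–Stockmeyer evaluation at degree $O(n/s)$.

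| Method | Target | Products |
|---|---|---|
| Polar Express [1] | polar factor | $O(\log n)$ |
| Coupled Newton [10] | $A^{-1/p}$, $p\ge2$ | $O(\log p\cdot\log n)$ |
| Contour quadrature [12] | $A^\alpha$, $\ln A$ | $O(n)$ linear solves |
| Polynomial expansion with [19] | $A^\alpha$, $\ln A$ | $O(\sqrt n)$ |
| Inverse scaling and squaring [13, 15] | $A^\alpha$, $\ln A$ | $O((n\log n)^{1/3})$ |
| AGM [6, 7] | $\ln A$ | $O(\log^2n)$ |
| **This work** | $A^\alpha$ for $0<\lvert\alpha\rvert<1$, and $\ln A$ | $\Theta(\log n)$ |

## Appendix B. Supporting Lemmas and Proofs

### B.1 The theta quotient

*Proof of Lemma 3.4.* Write $u=\ln x$ and
$$a_k^*(x)=\frac{E_{\tau_k}(x)}{E_{\tau_k}(1)},\qquad b_k^*(x)=\frac{O_{\tau_k}(x)}{O_{\tau_k}(1)}.$$
Part 1 shows that this pair obeys the recurrence in (4). Part 2 compares it with $(a_k,b_k)$, Part 3 evaluates its last term, and Part 4 forms the quotient.

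**Part 1.** The map $(i,j)\mapsto(i+j,i-j)$ is a bijection from $\mathbb Z^2$ onto the integer pairs of equal parity. Both coordinates are even exactly when $i\equiv j\pmod2$. Also,
$$e^{-\tau(i^2+j^2)}x^{i+j}=e^{-\frac\tau2(i-j)^2}\cdot e^{-\frac\tau2(i+j)^2}x^{i+j}.$$
Summing separately over $i\equiv j$ and $i\not\equiv j$ gives
$$E_\tau(x)^2+O_\tau(x)^2=E_{\tau/2}(1)E_{\tau/2}(x),\qquad2E_\tau(x)O_\tau(x)=O_{\tau/2}(1)O_{\tau/2}(x).$$
Divide each identity by its value at $x=1$. By (2), this yields
$$(a_{k+1}^*,b_{k+1}^*)=\Psi_k(a_k^*,b_k^*).$$

**Part 2.** Suppose $|u|\le N$. Then
$$E_N(x)=1+2\sum_{j\ge1}e^{-4Nj^2}\cosh(2ju),$$
$$\frac{O_N(x)}{2e^{-N}\cosh u}=1+\sum_{j\ge1}e^{-4N(j^2+j)}\frac{\cosh((2j+1)u)}{\cosh u}.$$
Both $\cosh(2ju)$ and $\cosh((2j+1)u)/\cosh u$ are at most $e^{2jN}$. Each right-hand side therefore lies between $1$ and $1+2\sum_{j\ge1}e^{-2Nj}\le1+3e^{-2N}$. The same holds at $x=1$, so
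$$|\ln(a_0/a_0^*)|\le3e^{-2N},\qquad|\ln(b_0/b_0^*)|\le3e^{-2N}.$$
On the positive quadrant, $\Psi_k$ is increasing in each argument and homogeneous of degree two. It thus turns relative errors within $e^{\pm\eta}$ into relative errors within $e^{\pm2\eta}$. Since $2^{2\nu}=N^2$,
$$|\ln(a_k/a_k^*)|\le3N^2e^{-2N},\qquad0\le k\le2\nu.\tag{9}$$

**Part 3.** Completing the square and applying Poisson summation give
$$E_\tau(e^u)=e^{u^2/(4\tau)}\sum_{j\in\mathbb Z}e^{-4\tau(j-u/(4\tau))^2}
=\sqrt{\frac{\pi}{4\tau}}\;e^{u^2/(4\tau)}\Bigl(1+2\sum_{l\ge1}e^{-\pi^2l^2/(4\tau)}\cos\frac{\pi lu}{2\tau}\Bigr).\tag{10}$$
Take $\tau=\tau_{2\nu}=1/N$. Since $\pi^2/4>2$ and $N\ge16$, the last factor differs from $1$ by at most $2.1e^{-2N}$. Its logarithm is at most $2.5e^{-2N}$ in absolute value. Dividing by the value at $u=0$ gives $|\ln a_{2\nu}^*(x)-Nu^2/4|\le5e^{-2N}$. Together with (9),
$$\left|\ln a_{2\nu}(x)-\frac{Nu^2}{4}\right|\le(3N^2+5)e^{-2N},\qquad|u|\le N.\tag{11}$$

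**Part 4.** If $|u|\le N-1$, then (11) applies at both $u$ and $u+2\alpha/N$. Moreover,
$$\frac N4\left(\Bigl(u+\frac{2\alpha}N\Bigr)^2-u^2\right)=\alpha u+\frac{\alpha^2}N.$$
The left side of (7) is therefore at most $(6N^2+10)e^{-2N}$, which is at most $\frac12e^{-N}$ for $N\ge16$. ∎

### B.2 Normalization and division

*Proof of Lemma 3.5.* Fix $x\in[3/4,1]$ and regard $P,Q,R,S$ as scalars.

**Part 1.** The ratio $r_k=b_k/a_k$ satisfies
$$r_{k+1}=\frac{r_k}{1-w_k+w_kr_k^2}.$$
The denominator lies between $1$ and $r_k^2$, so $r_{k+1}$ lies between $r_k$ and $1/r_k$. Hence, for every $y>0$,
$$|\ln r_k(y)|\le\ln r_0(y)=\ln\cosh(\ln y).\tag{12}$$
In particular, $24/25\le r_k(x)\le25/24$.

**Part 2.** We claim that after $k$ passes through Step 2, there is $c_k>0$ with
$$(P,Q,R,S)=c_k\bigl(a_k(x),b_k(x),a_k(\rho x),b_k(\rho x)\bigr),\qquad P\in[3/4,1].\tag{13}$$
This holds for $k=0$ with $c_0=x$. Assume it holds for $k$. Step 2(a) produces $c_k^2$ times the four values with index $k+1$. By Part 1, its first entry satisfies
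$$P'=P^2(1-w_k+w_kr_k^2)\in\bigl[(18/25)^2,(25/24)^2\bigr]\subset[1/2,3/2].$$
Step 2(b) then gives $c_{k+1}=c_k^2(2-P')>0$. The new first entry is $P'(2-P')=1-(1-P')^2\in[3/4,1]$. This proves (13).

**Part 3.** Each repetition in Step 3 squares $1-P$ and preserves $R/P$. On termination,
$$0\le1-P\le4^{-N},\qquad R=P\,\frac{a_{2\nu}(\rho x)}{a_{2\nu}(x)}>0.$$
Since $|\ln P|\le2\cdot4^{-N}\le\frac12e^{-N}$, Lemma 3.4 completes the proof. ∎

### B.3 The well-conditioned factorization

*Proof of Lemma 3.6.* Start from $M=A$ and $Z=I$. A *stage*, specified by a polynomial $g\ge0$ on $[0,1]$ and a scalar $\gamma>0$, performs
$$Y\gets I+g(M)/J,\qquad M\gets\gamma MY^J,\qquad Z\gets ZY.\tag{14}$$
It costs $\lg J+2$ products beyond evaluating $g$. It keeps $M$ equal to a known positive multiple of $AZ^J$. For scalars $g\ge0$, we use
$$e^{g-g^2/(2J)}\le(1+g/J)^J\le e^g.\tag{15}$$
Part 1 builds a filter, and Parts 2 and 3 use it to reach condition number $2^{30}$. Part 4 finishes the reduction and bounds $Z$.

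**Part 1.** Let $L\ge2^{10}$ and $t=\ln L$, so that $16t^2\le L$. Choose a power of two $D$ with $\sqrt{Lt}\le D<2\sqrt{Lt}$. With $T_D$ the Chebyshev polynomial, define
$$F(\lambda)=\left(\frac{T_D(1+2/L-2\lambda)}{T_D(1+2/L)}\right)^2.$$
The identity $T_{2j}=2T_j^2-1$ evaluates $F$ in $\lg D+1$ products.

We have $|T_D|\le1$ on $[-1,1]$. On $[1,\infty)$, $T_D$ is increasing and convex, with $T_D(1)=1$ and $T_D'(1)=D^2$. Therefore $0\le F\le1$ on $[0,1]$ and $T_D(1+2/L)\ge2D^2/L\ge2t$. It follows that
$$tF(\lambda)\le1,\qquad\lambda\in[1/L,1].\tag{16}$$
Markov's inequality states that a polynomial of degree $n$ mapping $[0,1]$ into itself has derivative at most $n^2$ in absolute value there. Thus $|F'|\le4D^2\le16Lt$. Since $F(0)=1$,
$$tF(\lambda)\ge t-16t^2/L\ge t-1,\qquad\lambda\in[0,L^{-2}].\tag{17}$$

**Part 2.** Suppose the spectrum of $M$ lies in $[2^{-k},1]$, where $30\le k\le\lg\kappa$. Apply (14) with $L=2^{k/3}$, $g=tF$, and $\gamma=1/e$. Note that $J\ge t^2$. By (15)–(17), the function $\Phi(\lambda)=\lambda(1+tF(\lambda)/J)^J$ satisfies
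$$\begin{aligned}
\Phi(\lambda)&\le\lambda e^t\le1&&\text{on }[0,1/L],\\
\Phi(\lambda)&\le e\lambda\le e&&\text{on }[1/L,1],\\
\Phi(\lambda)&\ge\lambda e^{t-3/2}\ge e^{-3/2}L^{-2}&&\text{on }[L^{-3},L^{-2}],\\
\Phi(\lambda)&\ge\lambda\ge L^{-2}&&\text{on }[L^{-2},1].
\end{aligned}$$
Since $e^{5/2}<16$, the new $M$ has spectrum in $[2^{-k'},1]$, where $k'=\frac23k+4$.

**Part 3.** Begin with $k_0=\lg\kappa$ and repeat Part 2 while $k_i\ge30$. Let $s\ge0$ be the number of these stages. The relation $k_{i+1}-12=\frac23(k_i-12)$ gives $s=O(\lg\lg\kappa)$. Each stage decreases $k_i$ by at least $6$, so also $s\le\frac16\lg\kappa$. Telescoping $k_i/3=k_i-k_{i+1}+4$ gives
$$\sum_{i<s}\lg L_i\le\lg\kappa+4s\le2\lg\kappa.\tag{18}$$
Stage $i$ costs $\frac12\lg L_i+O(\lg\lg\kappa)$ products. By the first inequality in (18), the total is at most $\frac12\lg\kappa+O((\lg\lg\kappa)^2)$.

**Part 4.** The spectrum of $M$ now lies in $[2^{-30},1]$. Perform $31$ ordinary coupled Newton stages, with $g(\lambda)=1-\lambda$ and $\gamma=1$. They cost $O(\lg\lg\kappa)$ products. Bernoulli's inequality and (15) give, for $\lambda\in[0,1]$,
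$$1-(1-\lambda)^2\le\lambda\Bigl(1+\frac{1-\lambda}J\Bigr)^J\le\lambda e^{1-\lambda}\le1.$$
Each final eigenvalue of $M$ therefore satisfies $0\le1-\lambda\le(1-2^{-30})^{2^{31}}\le e^{-2}<1/4$.

By (18), the maxima of $g$ over all stages sum to at most $2\ln\kappa+31\le J/4$. The spectrum of $Z$ thus lies in $[1,e^{1/4}]\subset[1,4/3]$. Finally, $M=e^{-s}AZ^J$. Setting $X=\frac34Z$ and $c=e^s(3/4)^J$ gives (8). ∎

### B.4 The degree bound

*Proof of Lemma 3.7.* Let $p$ have degree $D$, and assume $\varepsilon\le1$. Replace $p(x)$ by $\kappa^\alpha p(x/\kappa)$ for a power, or by $p(x/\kappa)+\ln\kappa$ for the logarithm. The new polynomial approximates the target $f$ on $[1,\kappa]$, so
$$|p(x)|\le2x\quad\text{on }[1,\kappa],\qquad|p(x)-f(x)|\le2\varepsilon\quad\text{on }[1,2].$$
Part 1 bounds $p$ near the origin. Part 2 uses the fact that $p$ is single-valued there while $f$ is not.

**Part 1.** Put $r=\sqrt{\kappa-1}$, $\sigma=2D/r$, and
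$$G(t)=p\bigl(1+r^2\sin^2(t/r)\bigr).$$
This is a trigonometric polynomial with frequencies in $[-\sigma,\sigma]$. For real $t$, we have $|G(t)|\le2(1+t^2)=2|t+i|^2$. The function $e^{i\sigma t}G(t)/(t+i)^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. The maximum principle gives
$$|G(t)|\le2|t+i|^2e^{\sigma\operatorname{Im}t},\qquad\operatorname{Im}t\ge0.$$

Let $|z|\le4$. Then $|\sqrt{z-1}|/r<1$, and $p(z)=G(t)$ for $t=\pm r\arcsin(\sqrt{z-1}/r)$. Choose the sign so that $\operatorname{Im}t\ge0$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $|t|\le\frac\pi2\sqrt5<4$. Hence
$$|p(z)|\le50e^{4\sigma},\qquad|z|\le4.\tag{19}$$

**Part 2.** Let $\varphi(v)=e^{\alpha v}$ for a power and $\varphi(v)=v$ for the logarithm. The function $H(v)=p(e^v)-\varphi(v)$ is entire. Consider the slit rectangle
$$\Omega=\{v:|\operatorname{Re}v|<\ln4,\ |\operatorname{Im}v|<2\pi\}\setminus[0,\ln2].$$
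By (19), $|H|\le57e^{4\sigma}$ on $\overline\Omega$. On the slit, $|H|\le2\varepsilon$.

The two-constants theorem [20] states that if a holomorphic function is bounded by $\Gamma$ in a domain, and by $\eta\le\Gamma$ on a boundary set of harmonic measure $\theta$ at $v$, then its modulus at $v$ is at most $\eta^\theta\Gamma^{1-\theta}$. By symmetry, the slit has the same harmonic measure $\theta\in(0,1)$ at $i\pi$ and $-i\pi$, and $\theta$ is an absolute constant. Therefore
$$|H(\pm i\pi)|\le114\,\varepsilon^\theta e^{4\sigma}.$$
Since $e^{i\pi}=e^{-i\pi}$, we also have $|H(i\pi)-H(-i\pi)|=2\Delta$, where $\Delta=|\sin\pi\alpha|>0$ for a power and $\Delta=\pi$ for the logarithm. Thus $\Delta\le114\,\varepsilon^\theta e^{4\sigma}$.

For $\varepsilon\le\varepsilon_0:=(\Delta/114)^{2/\theta}$, this gives $e^{4\sigma}\ge\varepsilon^{-\theta/2}$. Equivalently,
$$D\ge\frac\theta{16}\sqrt{\kappa-1}\,\ln(1/\varepsilon),$$
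which proves the lemma with $c_0=\theta/17$. ∎

## Appendix C. Rounding Errors in the Theta Iteration

Algorithm 1 does not depend on large coefficients or large intermediate values.

**Proposition C.1.** *Implement Algorithm 1 using products and two-term linear combinations. There is an absolute constant $C$ such that, if every instruction incurs an arbitrary additive error of norm at most $\xi\le N^{-C}$, then the output changes by at most $N^C\xi$ in norm. The errors need not commute with the input.*

*Proof.*

**Part 1.** We first bound the exact iterates. The function $\mu(u)=\frac d{du}\ln E_\tau(e^u)$ is increasing, because a sum of exponentials is log-convex, and $\mu(0)=0$. By (10), $\mu(u)-u/(2\tau)$ has period $4\tau$. Hence $|\mu(u)|\le|u|/(2\tau)+2$.

Let $x\in[3/4,1]$. Between $\ln x$ and $\ln(\rho x)$ we have $|u|\le\ln(4/3)+1/8<0.42$. Since $\tau_k\ge1/N$, (9) gives
$$\left|\ln\frac{a_k(\rho x)}{a_k(x)}\right|\le\frac2N(0.21N+2)+6N^2e^{-2N}<\ln2.$$
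By (12) and (13), each of $P,Q,R,S$ has norm at most $3$ after every pass through Step 2. In Step 3, $P\le1$ and $R/P$ is unchanged. It follows that all exact intermediate matrices, and all coefficients, are bounded by an absolute constant $C_1$.

**Part 2.** Let $\delta$ be the largest error among the matrices computed so far. While $\delta\le1$, the next instruction has error at most $(2C_1+1)\delta+\xi$. There are $O(\lg N)$ instructions. For a sufficiently large absolute $C$, induction therefore gives $\delta\le N^C\xi\le1$ throughout. ∎
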